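\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The Number of Intervals Needed to Realize a Neural Code in Dimension 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every \emph{neural code} containing the empty word can be realized on a line if each neuron is allowed several open intervals. Following a question of Rosen and Zhang, we study how many intervals are needed when every codeword that occurs is detected. For sufficiently large $n$, the maximum over such codes on $n$ neurons is exactly $\lceil n/2\rceil\binom{n}{\lfloor n/2\rfloor}$. For codes with $k$ nonempty codewords, we find the maximum asymptotically when $k=o(2^n)$, and up to a constant factor for all $k$. The proofs use random chains and a correlation inequality for antichains.
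\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

A neural code records which groups of neurons fire together. For an animal on a linear track, the simplest model gives each neuron one interval, its \emph{place field}. Rosen and Zhang \cite{RZ} showed how to reconstruct these intervals from the code. Their model covers very few codes, since $n$ intervals produce at most $2n+1$ codewords. On long tracks, however, one neuron can have many place fields \cite{RLL}. Allowing this extends reconstruction to every code containing the empty word, and we want to know how many place fields the extension requires.

\begin{ex}\label{ex:first}
The code $\{\emptyset,12,13,23\}$ needs six open intervals. No two of its nonempty codewords are comparable, so all neurons must fall silent between any two of them. After adding the codeword $123$, four intervals suffice. They are the blocks of $1$'s in the rows of the following matrix, whose columns list the codewords along the track:
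\[
\begin{bmatrix}
0&1&1&1&1&0&0\\
0&1&1&0&1&1&0\\
0&0&1&1&1&1&0
\end{bmatrix}.
\]
Thus a larger code can need fewer intervals.
\end{ex}

\subsection{Mathematical Setup}

A \emph{word} is a subset of $[n]=\{1,\ldots,n\}$. Throughout, a \emph{code} is a set $\C$ of words \textbf{containing the empty word}, and $k=|\C|-1$ is the number of its nonempty codewords. An \emph{arrangement} is a tuple $(U_1,\ldots,U_n)$ in which each $U_i$ is a finite disjoint union of bounded open intervals of $\RR$. It \emph{realizes} $\C$ if
\[
\C=\bigl\{\{i: p\in U_i\} : p\in\RR\bigr\}.
\]
This is the \emph{sensor-dense} regime of \cite{RZ}. Let $\iota(\C)$ be the least total number of intervals in an arrangement realizing $\C$. Appendix~\ref{sec:topology} shows that closed intervals, unbounded intervals and arcs of a circle give the same number.

One of the open problems in \cite[Section 6.2]{RZ} asks for the number of intervals that suffices for all codes with given numbers of neurons and codewords. We read it as follows.

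\begin{prob}[Fixed Size]\label{prob:size}
Determine $I(n,k)$, the maximum of $\iota(\C)$ over codes on $n$ neurons with $k$ nonempty codewords.
\end{prob}

\begin{prob}[Worst Codes]\label{prob:worst}
Determine $\max_k I(n,k)$ and the codes that attain it.
\end{prob}

Two neighboring problems have been studied.
\begin{enumerate}
\item One can ask only for the right \textbf{pairwise intersections}. This gives the total interval number of a graph \cite{AA,KW}, which is $O(n^2)$.
\item One can allow \textbf{undetected codewords}, as in the \emph{sensor-sparse} regime of \cite{RZ}. The number of intervals is then half the length of a shortest traveling salesman tour of $\C$ in the Hamming metric. Cohen, Litsyn and Z\'emor \cite{CLZ} related the worst case of that problem to error-correcting codes. In this regime, adding a codeword never helps, and a Gray code shows that $2^{n-1}$ intervals always suffice.
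\end{enumerate}

Section~\ref{sec:walks} sets up our tools. We treat Problem~\ref{prob:size} in Sections~\ref{sec:small} and~\ref{sec:large}, and Problem~\ref{prob:worst} in Section~\ref{sec:worst}. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Main Results}

Logarithms are natural unless a base is shown, and implied constants are absolute. Put
\[
B=\binom{n}{\lfloor n/2\rfloor},\qquad
M=\lceil n/2\rceil B\sim 2^n\sqrt{\frac{n}{2\pi}}.
\]
Since $r\binom nr=n\binom{n-1}{r-1}$, we have $r\binom nr\le M$, with equality exactly when $r\in\{\lceil n/2\rceil,\lfloor n/2\rfloor+1\}$. Let $\LL_r$ be the code consisting of $\emptyset$ and all words of size $r$.

A first estimate is easy. As in Example~\ref{ex:first}, $\iota(\LL_r)=r\binom nr$, so some code needs $M$ intervals. Conversely, partition the Boolean lattice into $B$ symmetric chains \cite{BTK}, and realize the codewords of each chain by nested intervals on their own stretch of the line. This uses at most $((n-1)B+2^n)/2\le M+2^{n-1}$ intervals. The estimate leaves a gap of about $2^{n-1}$ and takes no account of $k$.

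Our first theorem determines $I(n,k)$ within a factor $1+2/n$ for all $1\le k\le B$.

\begin{thm}[Small codes]\label{thm:small}
If $n/2+1\le r\le n$, then $I\bigl(n,\binom nr\bigr)=r\binom nr$. If $n/2\le r<n$ and $\binom n{r+1}<k\le\binom nr$, then
\[
rk\le I(n,k)\le (r+1)k.
\]
\end{thm}

The next theorem closes the gap in the first estimate.

\begin{thm}[Worst codes]\label{thm:worst}
For sufficiently large $n$, every code on $n$ neurons satisfies $\iota(\C)\le M$. Equality holds exactly for $\LL_{\lceil n/2\rceil}$, for $\LL_{\lfloor n/2\rfloor+1}$ and, when $n$ is even, for $\LL_{n/2}\cup\{[n]\}$.
\end{thm}

So dense sensors raise the worst case by a factor asymptotic to $\sqrt{2n/\pi}$. At the far end of the range, the code of all words needs only $2^{n-1}$ intervals. To describe the decline, let
\[
\beta=1-\frac{k+1}{2^n},\qquad h=\beta^2\sqrt{n\log(2/\beta)},
\]
with $h=0$ if $\beta=0$. Thus $\beta$ is the fraction of words missing from the code, and $h$ increases with $\beta$.

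\begin{thm}[Large codes]\label{thm:large}
There are absolute constants $c_1,c_2>0$ such that, for sufficiently large $n$ and all $B\le k\le 2^n-1$,
\[
c_1\bigl(h-n^{-1/6}\bigr)\le \frac{I(n,k)-k/2}{2^n}\le c_2\bigl(h+n^{-1/6}\bigr).
\]
\end{thm}

We also locate both ends of the decline.

\begin{thm}[Thresholds]\label{thm:thresholds}
Let $n\to\infty$ with $B\le k=k(n)\le 2^n-1$. Then $I(n,k)\sim M$ if and only if $k=o(2^n)$, and $I(n,k)\sim k/2$ if and only if $\beta=o\bigl((n\log n)^{-1/4}\bigr)$.
\end{thm}

The shape of $h$ comes from the following inequality. The \emph{density} of a set of words is its size divided by $2^n$.

\begin{thm}\label{thm:antichain}
Let $n\ge2$, and let $A$ be a nonempty antichain of words generating an up-set of density $u$ and a down-set of density $d$. Then
\[
\frac{|A|}{2^n}\le 30\,ud\,\sqrt{\frac{\log(e/(ud))}{n}}.
\]
\end{thm}

Kleitman's inequality \cite{Kleitman} bounds the left side by $ud$, for any family $A$. That bound underlies Seymour's theorem on incomparable families \cite{Seymour} and a recent lower bound on the number of words comparable to a family \cite{BKMW}; see also \cite{GHM}. For antichains, Theorem~\ref{thm:antichain} combines it with the factor $n^{-1/2}$ of Sperner's theorem. The construction in Section~\ref{sec:construction} shows that the logarithm is needed.

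Table~\ref{table:results} summarizes our results on Problem~\ref{prob:size}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
Range of $k$ & $I(n,k)$ as $n\to\infty$\\ \hline
$k=\binom nr$, with $r\ge n/2$ & exactly $rk$\\
$\binom n{r+1}<k\le\binom nr$, with $n/2\le r<n$ & between $rk$ and $(r+1)k$\\
$k\ge B$ and $k=o(2^n)$ & $(1+o(1))M$\\
$k\ge B$ & $\Theta\bigl(2^n(1+h)\bigr)$\\
$\beta=o\bigl((n\log n)^{-1/4}\bigr)$ & $(1+o(1))2^{n-1}$
\end{tabular}
\medskip
\caption{Worst-case numbers of intervals in the sensor-dense regime.}
\label{table:results}
\end{table}

\section{Walks, Trees and Chains}\label{sec:walks}

Rosen and Zhang call two columns of a matrix \emph{harmonious} when they are comparable as words. They show that open intervals and dense sensors force adjacent columns to be harmonious \cite[Proposition 2.1]{RZ}. We extend their correspondence to rows with several blocks.

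Let $G$ be the graph on $\C$ that joins distinct comparable codewords $x,y$ by an edge of length $|x\triangle y|$. It is connected, since $\emptyset\in\C$. A \emph{tour} is a closed walk in $G$ that visits every codeword at least once.

\begin{prop}\label{prop:tour}
The shortest tour has length $2\iota(\C)$.
\end{prop}

\begin{proof}
The endpoints in a realization cut $\RR$ into points and open segments, each carrying one codeword. List these codewords from left to right as the columns of a matrix. The first and last columns are empty. By openness, the word at an endpoint is contained in the words on both sides, so deleting consecutive repetitions gives a tour. The intervals of $U_i$ correspond to the blocks of $1$'s in row $i$, and each block contributes $2$ to the length.

Conversely, take a tour $\emptyset=x_0,x_1,\ldots,x_m=\emptyset$. For $1\le j\le m$, assign $x_j$ to the segment $(j,j+1)$ and $x_{j-1}\cap x_j$ to the point $j$. Assign $\emptyset$ elsewhere. Each $x_{j-1}\cap x_j$ is $x_{j-1}$ or $x_j$, so exactly the words of $\C$ occur. The set where neuron $i$ fires has one open interval for each block in row $i$.
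\end{proof}

Call a nonempty codeword \emph{isolated} if its only neighbor in $G$ is $\emptyset$. Such codewords give our main lower bound.

\begin{lem}\label{lem:isolated}
If $A$ is a set of isolated codewords, then
\[
\iota(\C)\ge \sum_{a\in A}|a|+\frac{k-|A|}{2}.
\]
\end{lem}

\begin{proof}
A tour uses the edge from $\emptyset$ to each $a\in A$ at least twice. It enters each of the other nonempty codewords by a step of length at least $1$ that does not touch $A$.
\end{proof}

For upper bounds, let $\tau$ be the length of a minimum spanning tree of $G$. Traversing each of its edges twice gives a tour. For real $t\ge0$, let $G_t$ be the spanning subgraph formed by the edges of length at most $t$, and let $\kappa(t)$ count the components of $G_t$ not containing $\emptyset$. By Kruskal's algorithm, a minimum spanning tree has exactly $\kappa(t)$ edges longer than $t$. Hence
\begin{equation}\label{eq:tree}
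\iota(\C)\le\tau=\int_0^\infty\kappa(t)\,dt=\sum_{t=0}^{n-1}\kappa(t).
\end{equation}

We count components with a uniformly random maximal chain $\Gamma$ of the Boolean lattice. This combines Lubell's proof of Sperner's theorem \cite{Lubell} with a familiar way of estimating spanning trees by sampling; compare \cite{CRT}. A word of size $i$ lies on $\Gamma$ with probability $1/\binom ni$, so every set $F$ of words satisfies
\begin{equation}\label{eq:lubell}
|F|=\EE\sum_{x\in F\cap\Gamma}\binom n{|x|}.
\end{equation}
Let $p(K)$ be the probability that the random chain meets $K$. For $\lambda\ge0$, define
\[
W_\lambda(\Gamma)=\int_\lambda^\infty\sum_K\frac1{p(K)}\,dt,
\]
where $K$ ranges over the components of $G_t$ that meet $\Gamma$ and do not contain $\emptyset$. Then
\begin{equation}\label{eq:mean}
\EE\, W_\lambda(\Gamma)=\int_\lambda^\infty\kappa(t)\,dt.
\end{equation}
The advantage of $W_\lambda(\Gamma)$ is that it can be bounded using only the codewords on $\Gamma$.

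\begin{defn}
Let $0=i_0<i_1<\cdots<i_m$ be the sizes of the codewords on $\Gamma$.
\begin{itemize}
\item The \emph{profile} of $\Gamma$ is $S=\{i_1,\ldots,i_m\}$, and its \emph{gaps} are the differences $i_j-i_{j-1}$.
\item Cutting $i_0,\ldots,i_m$ at every gap longer than $t$ divides it into \emph{$t$-runs}. A run is \emph{upper} if it does not contain $0$.
\item The \emph{weight} $q(R)$ of an upper run $R$ is $\min_{i\in R}\binom ni$ if $|R|=1$. If $|R|\ge2$, it is the smaller of that minimum and $2B/3$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:runs}
If $K$ contains two distinct comparable nonempty words, then $1/p(K)\le 2B/3$. Moreover, for every maximal chain $\Gamma$,
\[
W_\lambda(\Gamma)\le\int_\lambda^\infty\ \sum_{\text{upper $t$-runs }R}q(R)\,dt.
\]
\end{lem}

\begin{proof}
Suppose that $\emptyset\ne x\subsetneq y$ both lie in $K$. A random chain through $y$ contains $x$ with probability $1/\binom{|y|}{|x|}\le1/2$. Thus $p(K)\ge 1/B+1/(2B)$, proving the first assertion.

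The codewords of a $t$-run lie in one component of $G_t$. Each component $K$ counted in $W_\lambda(\Gamma)$ therefore contains the codewords of an upper run $R$, and different components contain different runs. We have $1/p(K)\le\binom ni$ for each $i\in R$. With the first assertion, this gives $1/p(K)\le q(R)$.
\end{proof}

\section{The Fixed-Size Problem for Small Codes}\label{sec:small}

We bound $I(n,k)$ by a linear function of $k$ that is exact at a chosen binomial coefficient.

\begin{prop}\label{prop:line}
Let $s$ be an integer with $n/2+1\le s\le n$, and put
\[
\lambda=s-\frac{n-s}{2s+1-n}.
\]
Then every code satisfies $\iota(\C)\le\lambda k+(s-\lambda)\binom ns$.
\end{prop}

\begin{proof}
The number $\lambda$ increases with $s$, so $\lambda\ge(n+4)/3$. Put $f(i)=(i-\lambda)\binom ni$. For $i>\lambda$, the ratio
\[
\frac{f(i+1)}{f(i)}=\Bigl(1+\frac1{i-\lambda}\Bigr)\frac{n-i}{i+1}
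\]
decreases with $i$. If $s<n$, it equals $1$ at $i=s$, so $f(s)$ is the maximum of $f$. This is also true if $s=n$, when $\lambda=n$.

Since $\kappa(t)\le k$, equations \eqref{eq:tree} and \eqref{eq:mean} reduce the proposition to showing that $W_\lambda(\Gamma)\le f(s)$ for every $\Gamma$. At most two gaps exceed $\lambda$, as $\lambda>n/3$. If none does, then $W_\lambda(\Gamma)=0$. If exactly one does, and its upper end is $b$, then Lemma~\ref{lem:runs} gives $W_\lambda(\Gamma)\le(b-\lambda)\binom nb=f(b)$.

Suppose that two gaps exceed $\lambda$. Let their lengths be $g\le g'$, and let $b$ be the upper end of whichever occurs later on the chain. Then $g+g'\le b$. There are two upper runs for $\lambda\le t<g$, one for $g\le t<g'$, and none afterwards. In the first two ranges, $b$ lies in an upper run. Therefore
\begin{equation}\label{eq:twogaps}
W_\lambda(\Gamma)\le(g-\lambda)B+(g'-\lambda)\binom nb
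\le\Bigl(\frac b2-\lambda\Bigr)\Bigl(B+\binom nb\Bigr).
\end{equation}
Put $j=n-b$, so that $0\le j<n/3$ and $b/2-\lambda\le(n/3-j)/2$. We have $\binom ni\ge2\binom n{i-1}$ for $1\le i\le n/3$, and so
\[
B\ge2^{\lfloor n/3\rfloor-j}\binom nj\ge\Bigl(\frac n3-j\Bigr)\binom nb.
\]
It follows that $(b/2-\lambda)\binom nb\le B/2$, and \eqref{eq:twogaps} is at most $(n/2-\lambda+1/2)B$. For odd $n$, this is $f((n+1)/2)$. For even $n$, it is at most
\[
\Bigl(\frac n2-\lambda+\frac{2\lambda}{n+2}\Bigr)B=f\Bigl(\frac n2+1\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
For the lower bounds, apply Lemma~\ref{lem:isolated} to a code consisting of $\emptyset$ and $k$ words of size $r$. For the upper bounds, apply Proposition~\ref{prop:line} with $s=r$ and $s=r+1$, respectively. In both cases $\lambda\le s$ and $\binom ns\le k$, so $\iota(\C)\le sk$.
\end{proof}

\section{The Worst-Code Problem}\label{sec:worst}

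In this section $n$ is sufficiently large and $W=W_0$. We would like to prove that $W(\Gamma)\le M$ for every chain. There is one exception, and it is real: for even $n$, the code $\LL_{n/2}\cup\{[n]\}$ has $\tau=M+n/2$. We first isolate the exception and then deal with it by shortening the tour.

\begin{lem}\label{lem:profile}
Let $\Gamma$ have profile $S$.
\begin{enumerate}
\item If $S=\{s\}$, then $W(\Gamma)\le s\binom ns\le M$.
\item If $S=\{n/2,n\}$, then $W(\Gamma)\le M+n/2$.
\item In all other cases, $W(\Gamma)\le M-B/4$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (1) and (2) follow directly from Lemma~\ref{lem:runs}. For (3), call a size $i$ \emph{central} if $|i-n/2|\le n/30$. By the Chernoff bound, every other size satisfies $\binom ni\le2^ne^{-n/450}\le B/(4n^2)$. There are at most $n$ upper runs for each $t$, and none for $t\ge n$. So runs containing a noncentral size contribute at most $B/4$ to the bound in Lemma~\ref{lem:runs}.

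Let $W'$ be the contribution of the runs consisting entirely of central sizes. It suffices to show that $W'\le M-B/2$. This is clear if $S$ has no central size.

Suppose that $S$ has at least two central sizes. The gaps between consecutive central sizes sum to at most $n/15$. The number of runs counted in $W'$ at time $t$ is at most one more than the number of these gaps exceeding $t$. Hence the range $t<n/15$ contributes at most $2nB/15$. For $t\ge n/15$, all central sizes lie in one run. Its weight is at most $2B/3$ while it is upper, and it contains $0$ once $t\ge8n/15$. Thus
\[
W'\le\frac{2n}{15}B+\frac{7n}{15}\cdot\frac{2B}3=\frac{4n}9B\le M-\frac B2.
\]

Finally, suppose that $S$ has exactly one central size $s$, and put $s'=\max(s,n-s)$. We claim that a gap next to $s$ is at most $s'-1$. This holds if $S$ has an element below $s$, or one strictly between $s$ and $n$. Otherwise $S=\{s,n\}$ with $s\ne n/2$, and the smaller of its two gaps is at most $s'-1$. So $\{s\}$ is a run only when $t<s'-1$, and
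\[
W'\le(s'-1)\binom n{s'}\le\Bigl(1-\frac1n\Bigr)M\le M-\frac B2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The codes $\LL_{\lceil n/2\rceil}$ and $\LL_{\lfloor n/2\rfloor+1}$ need at least $M$ intervals by Lemma~\ref{lem:isolated}. So does $\LL_{n/2}\cup\{[n]\}$ for even $n$: a tour enters and leaves each of its $B$ middle words by steps of length $n/2$, and no step joins two middle words. It remains to prove the upper bound and to exclude other equality cases.

First suppose that $n$ is odd or $[n]\notin\C$. Then case (2) of Lemma~\ref{lem:profile} never occurs, so $\iota(\C)\le\tau=\EE\,W\le M$. Equality requires every maximal chain to contain exactly one nonempty codeword, of size $\lceil n/2\rceil$ or $\lfloor n/2\rfloor+1$. For odd $n$, this says $\C=\LL_{\lceil n/2\rceil}$. For even $n$, consider the bipartite inclusion graph between the words of sizes $n/2$ and $n/2+1$. It is connected, and each edge has exactly one end in $\C$. Hence $\C\setminus\{\emptyset\}$ is one of its two sides.

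Now suppose that $n$ is even and $[n]\in\C$. Call a codeword of size $n/2$ \emph{lonely} if its only neighbors in $G$ are $\emptyset$ and $[n]$. Let $\ell$ be the number of lonely codewords.

\medskip\noindent
\textbf{Claim:} \emph{We have $\tau\le M+\dfrac{\ell n}{2B}-\dfrac{B-\ell}4$.}

\smallskip
Every chain has $W\le M+n/2$, and a fraction $\ell/B$ of the chains have a lonely middle word. So it suffices to show that $W(\Gamma)\le M-B/4$ when the middle word $y$ of $\Gamma$ is not a lonely codeword. Since $n$ belongs to the profile, Lemma~\ref{lem:profile} gives this unless the profile is $\{n/2,n\}$. In that case $y$ is a codeword with a nonempty neighbor at distance at most $n/2-1$. For $n/2-1\le t<n/2$, its component therefore contributes at most $2B/3$, by Lemma~\ref{lem:runs}. Hence
\[
W(\Gamma)\le\Bigl(\frac n2-1\Bigr)B+\frac{2B}3+\frac n2\le M-\frac B4.
\]

\medskip\noindent
\textbf{Claim:} \emph{If $\ell\ge2$, then $\iota(\C)\le\tau-n/2$.}

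\smallskip
Let $T$ be a minimum spanning tree. Two lonely words of degree $2$ in $T$ would create a cycle, so some lonely word $y$ is a leaf. The path $P$ in $T$ from $\emptyset$ to $[n]$ avoids $y$ and has length at least $n$. Take each edge of $P$ once, both edges of $G$ at $y$ once, and all other edges of $T$ twice. This is a connected spanning multigraph with even degrees and total length at most $2\tau-n$. An Euler circuit proves the claim.

\medskip
If $\ell\le1$, the first claim gives $\iota(\C)<M$. If $\ell\ge2$, the two claims give $\iota(\C)\le M-(B-\ell)/4$. The value $M$ then requires all words of size $n/2$ to be lonely codewords. Every word is comparable to one of these, so $\C=\LL_{n/2}\cup\{[n]\}$.
\end{proof}

\section{The Fixed-Size Problem for Large Codes}\label{sec:large}

A large code can have many isolated codewords only if few words are comparable to them. We first quantify this by proving Theorem~\ref{thm:antichain}. We then construct codes that meet the bound, and show that other codes do no better, up to the constants and error terms in Theorem~\ref{thm:large}.

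\subsection{A Correlation Inequality for Antichains}

We use Harris's inequality \cite{Harris}: under a product measure, an increasing event $E$ and a decreasing event $E'$ satisfy $\PP(E\cap E')\le\PP(E)\PP(E')$. The idea is to apply it at two nearby times of the standard monotone coupling of random subsets. Between these times the random word passes through many words, but through at most one member of an antichain.

\begin{proof}[Proof of Theorem~\ref{thm:antichain}]
Put $m=\log(e/(ud))\ge1$, $\varepsilon=(nm)^{-1/2}$ and $p_\pm=(1\pm\varepsilon)/2$. Let $\theta_1,\ldots,\theta_n$ be independent and uniform on $[0,1]$, and let $x_p=\{i:\theta_i\le p\}$. Let $E_-$ be the event that $x_{p_-}$ lies in the down-set of $A$, and $E_+$ the event that $x_{p_+}$ lies in its up-set. The first is increasing in the $\theta_i$ and the second is decreasing.

For $a\in A$, let $F_a$ be the event that $x_p=a$ for some $p\in[p_-,p_+]$. These events are disjoint because $A$ is an antichain, and each implies $E_-\cap E_+$. Therefore
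\begin{equation}\label{eq:harris}
\sum_{a\in A}\PP(F_a)\le\PP(E_-)\PP(E_+).
\end{equation}

Let $|a|=i$. The probability densities for arriving at $a$ and for leaving $a$ at time $p$ are
\[
i\,p^{i-1}(1-p)^{n-i}\qquad\text{and}\qquad(n-i)\,p^i(1-p)^{n-i-1}.
\]
Use the first if $i\ge n/2$ and the second otherwise. Pairing $p$ with $1-p$ and applying the AM--GM inequality gives
\begin{align*}
\PP(F_a)&\ge\frac n2\int_{p_-}^{p_+}p^i(1-p)^{n-i}\,dp
\ge\frac n2\int_{p_-}^{p_+}\bigl(p(1-p)\bigr)^{n/2}\,dp\\
&\ge\frac{n\varepsilon}2\,2^{-n}(1-\varepsilon^2)^{n/2}
\ge\frac{n\varepsilon}4\,2^{-n}.
\end{align*}
The last step uses $n\ge2$ and $n\varepsilon^2\le1$.

Let $\rho$ be the density of the law of $x_{p_+}$, or of $x_{p_-}$, relative to the uniform measure on words. Under the uniform measure,
\[
\EE\rho^m=\Bigl(\frac{(1+\varepsilon)^m+(1-\varepsilon)^m}2\Bigr)^n
\le\cosh(m\varepsilon)^n\le e^{nm^2\varepsilon^2/2}=e^{m/2}.
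\]
H\"older's inequality gives $\PP(E_+)\le\sqrt e\,u^{1-1/m}$ and $\PP(E_-)\le\sqrt e\,d^{1-1/m}$. Since $(ud)^{-1/m}\le e$, the right side of \eqref{eq:harris} is at most $e^2ud$. Thus $|A|/2^n\le4e^2ud\sqrt{m/n}$, and $4e^2<30$.
\end{proof}

\subsection{The Lower Bound}\label{sec:construction}

For the rest of this section, $n$ is sufficiently large. Our antichain avoids a few neurons, which makes its down-set small. It also lies slightly above the middle level, which makes its up-set small.

\begin{prop}\label{prop:construction}
For $n^{-1/2}\le\beta\le1$, there is an antichain $A$ of nonempty words such that at most $\beta2^n$ words are comparable to a member of $A$, and
\[
\sum_{a\in A}|a|=\Omega\Bigl(2^n\beta^2\sqrt{n\log(2/\beta)}\Bigr).
\]
\end{prop}

\begin{proof}
Choose an integer $s$ with $\beta/4<2^{-s}\le\beta/2$, and put $N=n-s=n-O(\log n)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define $z>0$ by $1-\Phi(z)=\beta/3$. The usual normal tail estimates give $z=\Theta(\sqrt{\log(2/\beta)})$ and $\varphi(z)\ge z\beta/3$. Let $A$ consist of the subsets of $[N]$ of size
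\[
r=\bigl\lceil(N+z\sqrt N)/2\bigr\rceil.
\]
Since $z=O(\sqrt{\log n})$, the de Moivre--Laplace estimates \cite[Chapter VII]{Feller} give, uniformly in $\beta$,
\[
2^{-N}\sum_{i\ge r}\binom Ni\sim\frac\beta3,\qquad
2^{-N}\binom Nr\sim\frac{2\varphi(z)}{\sqrt N}.
\]
A word comparable to a member of $A$ is contained in $[N]$ or has at least $r$ elements in $[N]$. Each of these two sets has density at most $\beta/2$. Finally, $\sum_{a\in A}|a|=r\binom Nr\sim2^N\sqrt N\,\varphi(z)$, and $2^N>\beta2^n/4$.
\end{proof}

\subsection{The Upper Bound}

For a general code, the components of $G_t$ need not be single words. We discard the large components, which are few, and show that the small ones together hold at most twice as many words as are missing from the code.

\begin{lem}\label{lem:components}
Let $\C$ miss a fraction $\beta$ of all words. Then the following hold uniformly in $\C$ and the integer $t$.
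\begin{enumerate}
\item $\sum_{1\le t\le n^{2/3}}\kappa(t)=O\bigl(2^n(\beta n^{1/6}+n^{-1})\bigr)$.
\item If $t>n^{2/3}$, then $\kappa(t)=O\bigl(2^n(h/n+n^{-2})\bigr)$.
\item If $t>n^{2/3}$, then $\kappa(t)\le(\beta+o(1))B$.
\item If $t\ge(n+n^{2/3})/2$, then $\kappa(t)\le2^n/n^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $t\ge1$, and let $H$ be the set of missing words. Call a component of $G_t$ \emph{small} if it has at most $n^2$ words. Let $X$ be the union of the small components, and let $A$ contain one word from each of them. Then
\begin{equation}\label{eq:representatives}
\kappa(t)\le|A|+2^n/n^2.
\end{equation}

The edge-isoperimetric inequality \cite{Hart} says that a set $K$ of words spans at most $\frac12|K|\log_2|K|$ edges of the $n$-cube. So at least $(n-2\log_2n)|K|\ge n|K|/2$ cube edges leave a small component $K$. All of them end in $H$, because $t\ge1$. Each word of $H$ receives at most $n$ such edges, so $|X|\le2|H|$.

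Thus $Y=H\cup X$ has density at most $3\beta$. By the definition of $G_t$:
\begin{itemize}
\item two distinct comparable members of $A$ are at distance greater than $t$;
\item a word comparable to $a\in A$ at distance at most $t$ is missing or lies in the component of $a$, and so belongs to $Y$.
\end{itemize}

For (1), put $w=\lfloor\min(t,\sqrt n)/2\rfloor$. Consider a maximal chain containing a word $a\in A$ of size $i$. Assign to $a$ the words of this chain with sizes $i,\ldots,i+w$ if $i\le n/2$, and with sizes $i-w,\ldots,i$ otherwise. These words lie in $Y$, and different members of $A$ on the chain receive disjoint sets because $2w\le t$.

Each assigned size $i'$ is no farther from $n/2$ than $i$ is, or is within $\sqrt n/2$ of $n/2$. In either case $\binom n{i'}=\Omega\bigl(\binom ni\bigr)$. Applying \eqref{eq:lubell} to $A$ and $Y$ gives
\[
|A|=O\Bigl(\frac{|Y|}{w+1}\Bigr)=O\Bigl(\frac{\beta2^n}{\min(t,\sqrt n)}\Bigr).
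\]
Summing \eqref{eq:representatives} over $t\le n^{2/3}$ proves (1).

Call a word, or its size, \emph{typical} if the size is within $n^{2/3}/2$ of $n/2$. By the Chernoff bound, at most $2^n/n^2$ words are not typical. When $t\ge(n+n^{2/3})/2$, every typical codeword is adjacent to $\emptyset$ in $G_t$. This proves (4).

Now let $t>n^{2/3}$, and let $A'$ be the set of typical members of $A$. Then $\kappa(t)\le|A'|+2^{n+1}/n^2$, so we may assume that $A'$ is nonempty. Comparable typical words are at distance less than $t$. Hence $A'$ is an antichain, and every typical word comparable to a member of $A'$ lies in $Y$. The up-set and down-set of $A'$ therefore have density at most $\gamma=\min(1,3\beta+n^{-2})$. The function $x\sqrt{\log(e/x)}$ increases on $(0,1]$, so Theorem~\ref{thm:antichain} gives
\[
\frac{|A'|}{2^n}\le30\gamma^2\sqrt{\frac{\log(e/\gamma^2)}n}.
\]
This is $O(h/n)$ if $\beta\ge n^{-2}$, and $O(n^{-2})$ otherwise, proving (2).

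For (3), a random chain meets the antichain $A'$ with probability at least $|A'|/B$. Condition on its passing through a given $a\in A'$. For each typical size $i$ differing from $|a|$ by at least $3$, the chain's word of size $i$ is uniform among $\Omega(n^3)$ words comparable to $a$. At most $n^2$ of these lie in the component of $a$, and the rest are missing. So this word lies in $H$ with probability $1-O(1/n)$. The coefficients $\binom ni$ for these sizes sum to $(1-o(1))2^n$. By \eqref{eq:lubell},
\[
\beta2^n=|H|\ge(1-o(1))\,2^n\,\frac{|A'|}B.
\]
Since $2^n/n^2=o(B)$, this proves (3).
\end{proof}

We can now prove the two main results of this section.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
If $\beta<n^{-1/2}$, then $h\le n^{-1/6}$, and the lower bound follows from $\iota(\C)\ge k/2$. Otherwise, take $A$ from Proposition~\ref{prop:construction}. We have $|A|\le B\le k$, and at least $(1-\beta)2^n=k+1$ words are incomparable to all members of $A$. Form a code from $\emptyset$, $A$, and $k-|A|$ of these words. The members of $A$ are isolated, so Lemma~\ref{lem:isolated} gives
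\[
\iota(\C)\ge\frac k2+\frac12\sum_{a\in A}|a|=\frac k2+\Omega(2^nh).
\]

For the upper bound, doubling a spanning tree would lose a factor $2$ in the term $k/2$, so we first use Gray codes where possible. Choose an integer $j\ge2$ with $n^{1/6}\le2^j<2n^{1/6}$, and partition the $n$-cube into subcubes of dimension $j$. Take a Hamiltonian cycle in each subcube contained in $\C$. The other subcubes each contain a missing word, so together they hold at most $2^j\beta2^n$ codewords.

The cycles and these remaining codewords form a spanning subgraph of $G_1$ with at most $Q=2^{n-j}+2^j\beta2^n$ components. Add at most $Q$ edges of length $1$ so that its components become those of $G_1$. Then add the edges of a minimum spanning tree that are longer than $1$. This makes the graph connected. The lengths of these last edges, each reduced by $1$, sum to $\sum_{t\ge1}\kappa(t)$, so their total length is at most twice that sum.

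Double all the added edges and take an Euler circuit. By Lemma~\ref{lem:components}(1) and (2),
\[
\iota(\C)\le\frac{k+1}2+Q+2\sum_{t=1}^{n-1}\kappa(t)
=\frac k2+O\bigl(2^n(n^{-1/6}+\beta n^{1/6}+h)\bigr).
\]
Finally, the AM--GM inequality gives $\beta n^{1/6}\le n^{-1/6}+\beta^2\sqrt n=O(n^{-1/6}+h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
Suppose that $k=o(2^n)$. Fix $s\ge1$, and let $A$ consist of the words of size $\lceil n/2\rceil$ that do not contain $[s]$. Then $|A|=(1-2^{-s}+o(1))B$ and $|A|\le k$. A word that contains $[s]$ and has size at most $\lceil n/2\rceil$ is incomparable to every member of $A$. There are $(1/2+o(1))2^{n-s}$ such words, which is eventually more than $k$. Use them to complete $A\cup\{\emptyset\}$ to a code with $k$ nonempty codewords. Lemma~\ref{lem:isolated} gives $I(n,k)\ge(1-2^{-s}+o(1))M$. Since $s$ is arbitrary, Theorem~\ref{thm:worst} shows that $I(n,k)\sim M$.

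Conversely, combine \eqref{eq:tree} and $\kappa(0)\le2^n$ with parts (1), (3) and (4) of Lemma~\ref{lem:components}. This gives
\[
I(n,k)\le O(n^{1/6}2^n)+\frac{n+n^{2/3}}2(\beta+o(1))B=(\beta+o(1))M.
\]
So $I(n,k)\sim M$ forces $\beta\to1$, that is, $k=o(2^n)$.

If $I(n,k)\sim k/2$, the lower bound in Theorem~\ref{thm:large} forces $h\to0$. If $h\to0$, then $k\sim2^n$, and the same theorem gives $I(n,k)\sim k/2$. It remains to note that $h$ increases with $\beta$, and that $h\to\varepsilon^2/2$ when $\beta=\varepsilon(n\log n)^{-1/4}$ with $\varepsilon>0$ fixed.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have found the codes that need the most intervals when $n$ is large, and the order of $I(n,k)$ for every $k$. The lower bounds come from antichains that can be reached only through the empty word. The upper bounds are constructive, as they use only minimum spanning trees, Gray codes and Euler circuits.

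\subsection{Open Problems}

\begin{itemize}
\item Does $\iota(\C)\le M$ hold for every $n$? Spanning trees alone cannot show this: for $2\le n\le6$, the code of all words has $\tau=2^n-1>M$.
\item What is the exact value of $I(n,k)$ when $k$ lies between two consecutive binomial coefficients?
\item If $\beta$ tends to a constant in $(0,1)$, does $I(n,k)/M$ converge, and to what? We have determined its dependence on $\beta$ only up to absolute constants.
\item How many intervals are needed if we minimize the largest number given to one neuron, in place of the total?
\end{itemize}

\appendix

\section{Other Topological Conventions}\label{sec:topology}

For one interval per neuron, open and closed realizations are compared in \cite[Appendix A]{RZ}. Here is the corresponding statement for $\iota$.

\begin{prop}
For a code containing $\emptyset$, the number $\iota(\C)$ is unchanged if we allow unbounded open intervals, use only closed intervals, or use open arcs of a circle.
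\end{prop}

\begin{proof}
For unbounded intervals, form the matrix in the proof of Proposition~\ref{prop:tour} and add an empty column at each end. This gives a tour without changing the code or the number of blocks.

For closed intervals, the word at an endpoint contains the words on both sides, so the same matrix again gives a tour. In the converse direction, assign $x_{j-1}\cup x_j$ to the point $j$.

A realization on the circle has a point with codeword $\emptyset$, and removing that point gives a realization on the line with the same number of intervals. Conversely, a bounded arrangement on the line becomes one on the circle when we add a point at infinity.
\end{proof}

\end{document}
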